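\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mtx}{\mathbf}
\newcommand{\vct}{\bm}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CL}{C_{\mathrm{LG}}}
\newcommand{\Tc}{T_{\mathrm{comp}}}
\newcommand{\Td}{T_{\mathrm{dec}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Layered Group Codes: The MDS Computing Time with High Probability at a Linear Number of Block Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(n,k)$ MDS code lets the master of a distributed matrix multiplication stop at the $k$th result, but at constant rates the best known decoders apply a superlinear number of operations to the result blocks. Group codes and sparse-graph codes are cheaper to decode and wait for more results. We show that under random stragglers one code can have both advantages. For all large $n$, every $k\le n$ and every field $\F$ with at least $n$ elements, there is a systematic $(n,k)$ linear code that decodes a uniformly random set of \emph{exactly} $k$ results with $\mathcal{O}(n)$ block operations, except with probability $n^{-\ln n}+n^{2/3}/|\F|$. Finding these operations takes $n^{1+o(1)}$ scalar steps, whatever the block size. If the coded blocks are assigned at random, independently of the completion times, the code thus has the MDS computing time with high probability on any heterogeneous system, without knowledge of the speeds. Over an arbitrary field, including $\F_2$, a variant decodes $k+n^{1/2+o(1)}$ random results in $\mathcal{O}(n)$ total time with high probability. The results are asymptotic existence theorems and assume exact arithmetic.
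\end{abstract}

\section{Introduction}
A distributed matrix multiplication is only as fast as the workers that the master must wait for. Lee et al.\ \cite{speedup} proposed to split the matrix into $k$ blocks and to encode them into $n$ blocks with a maximum distance separable (MDS) code. The master can then stop at the $k$th arrival, and no $(n,k)$ linear code allows it to stop earlier.

The master still has to decode, and this can cost more than the waiting that was saved. Kim, Sohn and Moon \cite{group} studied the sum of the two costs on a system with $L$ groups of workers of different speeds. Their \emph{group code} gives each group its own MDS code, with a dimension matched to the speed of the group. Its computing time approaches that of the MDS code as $n$ grows, and its $L$ parts can be decoded in parallel.

Two gaps remain. The group code stops at the $k$th arrival only if the first $k$ arrivals split among the groups exactly as planned. Also, for fixed $L$ its decoding cost grows with $k$ at the same rate as that of the MDS code. This leaves open the question behind \cite{group}: can a single $(n,k)$ code stop at the $k$th arrival and spend only a constant number of operations per block?

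\subsection{Main Contributions}
We answer this question positively for random stragglers. For all large $n$, every $k\le n$ and every field with $|\F|\ge n$, we construct a \emph{layered group code} with the following properties.
\begin{itemize}
\item A uniformly random set of exactly $k$ results determines the product, except with probability $n^{-\ln n}+n^{2/3}/|\F|$ (Theorem~\ref{thm:comp}). With a random assignment of blocks, the computing time therefore \emph{equals} that of an MDS code with high probability (Corollary~\ref{cor:comp}).
\item On the same event, decoding takes $\mathcal{O}(n)$ block operations, arranged in $n^{o(1)}$ parallel rounds. The operations are found in $n^{1+o(1)}$ scalar steps. Systematic encoding also takes $\mathcal{O}(n)$ block operations (Theorem~\ref{thm:dec}).
\end{itemize}
For $k=\Theta(n)$, the whole decoding time is thus linear in the length of the output once each result has $\exp(c_0(\ln\ln n)^2)$ entries, where $c_0$ is an absolute constant. The code is scalar, so blocks are never subdivided. It is not claimed to be MDS, since rare sets of $k$ results may fail.

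Over every field, a variant decodes $k+n^{1/2+o(1)}$ random results with high probability in $\mathcal{O}(n)$ time, all scalar steps included (Theorem~\ref{thm:general}). On the binary erasure channel this gives linear-time codes with the optimal scaling exponent~$2$.

There are two main ideas. The first is to shrink the erasure problem by a constant factor at constant cost per symbol \emph{without wasting a single received symbol}. To do so we polarize the symbols and then compress the polarized ones with a sparse matrix on which the exceptional symbols form small clusters. The second idea handles the last $n^{1/2+o(1)}$ unknowns, which may be too many for a dense solver. They inherit a Toeplitz-like structure from an outer layer of Reed--Solomon codes, however unstructured the inner layers are.

\subsection{Related Works}
Product codes \cite{highd}, hierarchical codes \cite{hier}, LT codes \cite{rateless} and polar codes \cite{serverless} have all been used to lower the decoding cost of coded computation, and all wait for more than $k$ results. The convolutional scheme of \cite{conv} has a peeling decoder, but it subdivides the blocks and uses extra storage. Heterogeneous loads are optimized in \cite{HCMM}, with a dense decoder.

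Among MDS codes, Reed--Solomon codes over suitable fields are decoded with $\mathcal{O}(n\log n)$ operations \cite{LCH}. Superconcentrators give MDS codes with linear-size \emph{encoders} over large fields \cite{Li}. Linear-time decoding is known from $(1+\epsilon)k$ symbols for fixed $\epsilon>0$ \cite{AL,tornado}, even with a constant that does not depend on $\epsilon$ \cite{PSU}. Polar codes with large kernels need $k+n^{1/2+\epsilon}$ symbols and $\mathcal{O}(n\log n)$ operations \cite{FHMV}, and pruning lowers the cost to $\mathcal{O}(n\log\log n)$ \cite{WD,Wang}. These are the closest proven results that we know. RaptorQ codes \cite{raptor} show nearly zero overhead and fast decoding over a finite range of lengths, but we know of no asymptotic proof of this combination.

Several of our tools are borrowed. The layering is that of generalized concatenated codes \cite{BZ} and polar codes \cite{Arikan}. The sparse matrix is a cascade of expanders, as in \cite{Spielman,tornado}. Decoding in two passes around a small system, and obtaining a systematic encoder from a decoder, follow \cite{RU,raptor}. Random Toeplitz matrices are used to preserve rank in \cite{KS}, and displacement rank is due to \cite{KKM}.

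\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\vct z_S$ for the restriction of a vector to the coordinates in $S$. Implied constants are absolute unless stated otherwise, and $n$ is assumed to exceed an absolute constant. If $\F$ is infinite, $1/|\F|$ means $0$. We put
\[
\eta=e^{-2\ln^2 n},\qquad \varepsilon=n^{-\ln n}+n^{2/3}/|\F|,
\]
and $\nu=\exp(c_0(\ln\ln n)^2)=n^{o(1)}$ for a sufficiently large constant $c_0$.

\section{System Model and Target Problem}
\subsection{System Model}
The master wants $\mtx A\vct x$, where $\mtx A\in\F^{m\times d}$ is split into $k$ blocks of $m/k$ rows. An $(n,k)$ linear code $C$ turns these into $n$ coded blocks. Each of $n$ workers stores one coded block and returns its product with $\vct x$. The results form a codeword of $C$ whose symbols are vectors of length $m/k$.

In the $(\vct n,\vct\mu)$ group system of \cite{group}, there are $L$ groups and group $i$ has $n_i$ workers. Completion times are independent, and those in group $i$ are exponential with rate $k\mu_i$. More generally, we allow any joint distribution of completion times that does not depend on which coded block a worker holds. Ties are broken by worker index.

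The computing time $\Tc(C)$ is the first time at which the returned coordinates determine the codeword. Let $T_{k:n}$ be the $k$th smallest completion time. Then $\Tc(C)\ge T_{k:n}$, with equality for an MDS code \cite[Theorem~1]{group}.

\subsection{Target Problem}
A \emph{block operation} forms a linear combination of two available blocks and costs $\mathcal{O}(m/k)$ field operations. Given the set of returned coordinates, a decoder first \emph{plans} a sequence of block operations and then executes it. Planning does not touch the results. It is counted in \emph{steps}, each of which is a field operation or an operation on $\mathcal{O}(\log n)$-bit words. The decoding time $\Td$ is the total number of steps in planning and execution. The code is designed offline, and the cost of its design is not counted.

Writing the output takes $m$ steps. For $k=\Theta(n)$, the best that one can ask for is therefore
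\[
\mathbb P_{\mathrm{main}}:\quad \Tc(C)=T_{k:n}\ \text{ with $\mathcal{O}(n)$ block operations.}
\]

We use the following standard facts of \emph{fast polynomial arithmetic} \cite{CK,KL,GG}. Over any field, a vector can be multiplied by a Toeplitz, Hankel, Vandermonde or transposed Vandermonde matrix with $\mathcal{O}(N)$ rows and columns using $\mathcal{O}(N\log^3N)$ linear operations in $(\log N)^{\mathcal{O}(1)}$ parallel rounds. The same holds for the inverse of a square Vandermonde matrix with distinct nodes, and for its transpose. The coefficients of these operations can be found in $\mathcal{O}(N\log^3N)$ steps.

\section{Lossless Layering of Local Codes}\label{sec:layer}
A group code loses time because a surplus of results in one group cannot repair a shortage in another. In this section we build local codes that pass their entire surplus or shortage on to a later layer. The field is arbitrary.

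\subsection{Cells and Layers}
A \emph{cell} of length $b$ with $c$ outputs is a pair $\G=(V,\Gamma)$, where $V\subseteq\F^b$ is a subspace and $\Gamma:V\to\F^c$ is linear. Let $E\subseteq[b]$ be the set of erased inputs and let $S=[b]\setminus E$.

Output $j$ is \emph{open} at $E$ if there is $\vct z\in V$ with $\vct z_S=0$ such that the first nonzero entry of $\Gamma\vct z$ is the $j$th. Otherwise it is \emph{closed}. By induction on $j$, a closed output is a linear function of $\vct z_S$ and the earlier open outputs.

Let $O$ be the set of open outputs. The cell is \emph{lossless} at $E$ if
\[
\vct z\mapsto(\vct z_S,(\Gamma\vct z)_O)
\]
is a bijection from $V$ onto $\F^S\times\F^O$. In that case
\begin{equation}\label{eq:count}
|O|=\dim V-|S|.
\end{equation}
The vectors that witness the open outputs form a triangular system. Hence the cell is lossless exactly when both of the following hold:
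\begin{itemize}
\item[(L1)] every vector in $\F^S$ equals $\vct z_S$ for some $\vct z\in V$;
\item[(L2)] if $\vct z\in V$, $\vct z_S=0$ and $\Gamma\vct z=0$, then $\vct z=0$.
\end{itemize}

A \emph{sequential decoder} for a lossless cell receives $\vct z_S$ and visits the outputs in order. It reads the value of each open output and writes the value of each closed one. At the end it writes $\vct z$. It applies only linear operations to these values. The \emph{cost} of a cell at $E$ is the number of steps used to find $O$, to test losslessness and, if the test succeeds, to plan and run this decoder on scalars.

Let $\G=(V,\Gamma)$ have length $b$ and $c$ outputs, and let $\G_j=(V_j,\Gamma_j)$, $j\in[c]$, be cells of a common length $\ell$. \emph{Adding the layer} $\G_1,\dots,\G_c$ to $\G$ gives a cell $\G'$ of length $b\ell$. Its subspace consists of the tuples $(\vct z^1,\dots,\vct z^\ell)\in V^\ell$ such that
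\[
\vct y_j:=\big((\Gamma\vct z^1)_j,\dots,(\Gamma\vct z^\ell)_j\big)\in V_j\quad\text{for all }j\in[c].
\]
Its outputs are $\Gamma_1\vct y_1,\dots,\Gamma_c\vct y_c$, in this order.

\begin{lemma}\label{lem:layer}
Let $E^i$ be the erased set in copy $i$ of $\G$, and let $E_j=\{i:\text{output $j$ is open at }E^i\}$. Suppose that $\G$ is lossless at every $E^i$ and that each $\G_j$ is lossless at $E_j$. Then $\G'$ is lossless, and its open outputs are those of the cells $\G_j$ at $E_j$. It has a sequential decoder that runs each of the $\ell+c$ constituent decoders once.
\end{lemma}
\begin{proof}
Give each copy of $\G$ its unerased inputs. For $j=1,\dots,c$, proceed as follows. The copies $i\notin E_j$ write their $j$th outputs, which are the unerased inputs of $\G_j$. Run the decoder of $\G_j$, treating its reads and writes as those of $\G'$. It ends with $\vct y_j$, from which the copies $i\in E_j$ read their $j$th outputs. After stage $c$, the copies write $\vct z^1,\dots,\vct z^\ell$.

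All constituents are lossless. Hence, whatever values are supplied, the procedure returns an element of the subspace of $\G'$ that has those values. If the values come from an element of this subspace, it returns that element. This is the required bijection, provided that the outputs that are read are exactly the open ones.

A written output is a linear function of the values supplied before it, so it is closed. Supplying $1$ for one output that is read, and $0$ everywhere else, shows that this output is open.
\end{proof}

All our cells are obtained by adding layers to the trivial cell $(\F,\mathrm{id})$. We call the cells placed in the layers \emph{components}, and their inputs and outputs \emph{wires}. Erasures propagate from layer to layer: an output wire of a component is declared erased if it is open at the set of erased input wires of that component. By Lemma~\ref{lem:layer}, if every component is lossless then so is the whole cell, and its open outputs are its erased output wires. The components act in an order that is fixed in advance, so their costs add.

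Suppose that the original inputs are erased independently with probability $p$. Let $p_j$ be the probability that output wire $j$ of the current cell is erased. The inputs of the next component $\G_j$ come from disjoint copies of that cell. They are therefore erased \emph{independently with probability $p_j$}, and we may choose $\G_j$ according to $p_j$.

\subsection{Shrinking the Problem at Linear Cost}
Call a cell \emph{encodable} in $t$ steps if it has a set of \emph{free} inputs with the following property. Every choice of the free inputs and of all outputs corresponds to exactly one $\vct z\in V$, and this $\vct z$ can be computed with $t$ linear operations.

Two elementary components are always lossless and encodable in linear time. The \emph{identity cell} outputs its inputs. The \emph{polar cell} has $V=\F^2$ and outputs $(z_1+z_2,z_2)$. Its first output is open if some input is erased, and its second output is open if both are.

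Neither of these reduces the number of wires. Pruned polar codes drop a wire only when its erasure probability is polynomially close to $0$ or $1$, which takes about $\log\log n$ layers. The next lemma removes wires as soon as this probability passes a \emph{constant} threshold.

\begin{lemma}\label{lem:compress}
There are a constant $p_0\in(0,1/2)$, a length $B=\Theta(\log^4n)$ and two cells of length $B$, each with at most $B/2$ outputs, with the following properties. Let the inputs be erased independently with probability $p$, where $p\le p_0$ for the first cell and $p\ge1-p_0$ for the second. Then the cell is lossless except with probability $B\eta$. Its cost has mean $\mathcal{O}(B)$ and is always $\mathcal{O}(B^3)$. Both cells are encodable in $\mathcal{O}(B)$ steps.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compress}.
\end{proof}

\begin{lemma}\label{lem:local}
There is a constant $t_0$ such that, for every $p\in[0,1]$ and $R\ge1$, there is a layered cell of length $b=(2^{t_0}B)^R$ with $c\le(3/4)^Rb$ outputs and the following properties. Under independent erasures of probability $p$, all its components are lossless except with probability $\mathcal{O}(b\eta)$. Their total cost has mean $\mathcal{O}(b)$ and is always $\mathcal{O}(B^2b)$. They are encodable in $\mathcal{O}(b)$ steps in total.
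\end{lemma}
\begin{proof}
We use $R$ rounds. Each consists of $t_0$ layers of polar cells followed by one layer of length $B$.

A polar layer replaces an output with erasure probability $q$ by two outputs with probabilities $2q-q^2$ and $q^2$. Put $\phi(q)=\sqrt{q(1-q)}$. By the Cauchy--Schwarz inequality,
\begin{align*}
&\phi(q^2)+\phi(2q-q^2)\\
&\quad=\phi(q)\Big(\sqrt{q(1+q)}+\sqrt{(1-q)(2-q)}\Big)\le\sqrt3\,\phi(q).
\end{align*}
Choose $t_0$ with $(\sqrt3/2)^{t_0}\le\phi(p_0)$. Since $\phi\le1/2$, the average of $\phi(p_j)$ over the outputs is at most $\phi(p_0)/2$ after the polar layers of a round. So at most half of the outputs have $p_0<p_j<1-p_0$. In the last layer of the round, give these outputs the identity cell of length $B$, and give every other output the appropriate cell of Lemma~\ref{lem:compress}.

Each round multiplies the ratio of outputs to length by at most $3/4$. In the final cell, every layer of round $r$ therefore has at most $(3/4)^{r-1}b$ input wires. The lengths of all components sum to at most $4(t_0+1)b$. The claims follow by summing the bounds of Lemma~\ref{lem:compress} over the components.
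\end{proof}

We call the cell of Lemma~\ref{lem:local} the \emph{local cell}. Its mean cost per input does not depend on $R$, so it can make room for an expensive outer layer.

\section{Computing Time Analysis}\label{sec:comp}
In this section and the next, $|\F|\ge n$ and $1\le k\le n$.

\subsection{The Layered Group Code}
Set $R=\lceil\log_{4/3}\ln^3n\rceil$. The local cell then has length $b=\exp(\mathcal{O}((\ln\ln n)^2))$ and $c\le b/\ln^3n$ outputs. Put $N=\lceil n/b\rceil$ and $n'=Nb\le2n$, and design the local cell for $p=1-k/n'$. Let $p_1,\dots,p_c$ be the erasure probabilities of its outputs.

We add one layer of length $N$. Fix distinct $\alpha_1,\dots,\alpha_N\in\F$ and write $\sigma_t(\vct y)=\sum_i\alpha_i^ty_i$, with $0^0=1$. Put
\begin{gather*}
\Delta=\lceil\sqrt N\ln n\rceil,\qquad Z=2\Delta+2,\\
a_j=\max\{0,\lfloor Np_j\rfloor-\Delta-1\}.
\end{gather*}
The $j$th \emph{outer component} has the subspace
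\[
\{\vct y\in\F^N:\sigma_t(\vct y)=0\text{ for }0\le t<a_j\}
\]
and the outputs $\sigma_{a_j},\dots,\sigma_{a_j+Z-1}$.

Suppose that $e_j$ of its inputs are erased. On vectors supported on those inputs, $(\sigma_0,\dots,\sigma_{e_j-1})$ is an invertible Vandermonde map. So if $a_j\le e_j\le a_j+Z$, the component is lossless and exactly its first $f_j=e_j-a_j$ outputs are open. Its decoder reads these outputs, solves for the erased inputs, and then writes the remaining outputs. By fast polynomial arithmetic this costs $\mathcal{O}(N\ln^3n)$. All $c$ outer components together cost $\mathcal{O}(n)$.

Let $(V,\Gamma)$ be the resulting cell of length $n'$. For a tuple $\vct z$ of $N$ words of the local cell, write
\[
s_{j,t}(\vct z)=\sigma_{a_j+t}(\vct y_j),\qquad t\ge0.
\]
Thus $\Gamma\vct z$ lists the $s_{j,t}(\vct z)$ with $j\in[c]$ and $0\le t<Z$ in lexicographic order.

A set $S\subseteq[n']$ of unerased inputs is \emph{regular} if
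\begin{itemize}
\item[(R1)] all components of the $N$ local cells are lossless;
\item[(R2)] their total cost is at most $c_1n'$, for a large constant $c_1$;
\item[(R3)] $|e_j-Np_j|\le\Delta$ for all $j\in[c]$.
\end{itemize}
Condition (R3) implies
\begin{equation}\label{eq:window}
0\le f_j<Z,\qquad f_j\ge1\ \text{ whenever }a_j>0.
\end{equation}
At a regular set, $(V,\Gamma)$ is therefore lossless and has a sequential decoder of cost $\mathcal{O}(n)$.

\begin{lemma}\label{lem:regular}
A uniformly random $k$-subset of $[n']$ is regular except with probability $n^{-\ln n}$.
\end{lemma}
\begin{proof}
First erase the inputs independently with probability $p$. By Lemma~\ref{lem:local}, (R1) fails with probability $\mathcal{O}(n\eta)$. The costs of the $N$ local cells are independent, with mean $\mathcal{O}(b)$ and range $\mathcal{O}(B^2b)$. By Hoeffding's inequality, (R2) fails with probability at most $\exp(-\Omega(N/B^4))\le\eta$. Each $e_j$ is binomial with parameters $N$ and $p_j$, so (R3) fails with probability at most $2c\eta$.

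The most likely value of $|S|$ is $k$, so $\Pr[|S|=k]\ge1/(n'+1)$. Given this event, $S$ is uniform. The conditional failure probability is thus $\mathcal{O}(n^2\eta)\le n^{-\ln n}$.
\end{proof}

The individual numbers $f_j$ depend on $S$. By \eqref{eq:count}, however, their sum is the same for all regular $k$-sets:
\[
\sum_{j=1}^cf_j=D:=\dim V-k.
\]
In particular $0\le D\le cZ=n^{1/2+o(1)}$. This conservation law is the purpose of losslessness. It allows a \emph{fixed} list of $D$ further checks to absorb all the fluctuations.

For a $D\times cZ$ Toeplitz matrix $\mtx Q=(\theta_{v-u})_{u,v}$, define
\[
C'=\{\vct z\in V:\mtx Q\,\Gamma\vct z=0\}.
\]
The \emph{layered group code} $\CL$ is the restriction of $C'$ to a set $I\subseteq[n']$ of $n$ coordinates. We choose $\mtx Q$ and $I$ below. If $D=0$, all steps involving $\mtx Q$ are void.

\subsection{Recovery from Exactly $k$ Results}
Fix a regular $k$-set $S$ and let $W=\{\vct z\in V:\vct z_S=0\}$. By losslessness, $W$ has a basis $\{\vct w^{j,t}:j\in[c],\ 0\le t<f_j\}$ in which $\vct w^{j,t}$ has open output $(j,t)$ equal to $1$ and all other open outputs equal to $0$. Let $\mtx\Psi$ be the $cZ\times D$ matrix with columns $\Gamma\vct w^{j,t}$ in lexicographic order, and put
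\[
\mtx M=\mtx Q\mtx\Psi.
\]
We call $S$ \emph{good} if it is regular and $\mtx M$ is invertible.

\begin{theorem}\label{thm:comp}
Let $n$ be sufficiently large, $1\le k\le n$ and $|\F|\ge n$. There are $\mtx Q$ and $I$ such that $\CL$ is an $(n,k)$ linear code and a uniformly random $k$-subset of $I$ is good with probability at least $1-\varepsilon$. The symbols on a good set determine the codeword.
\end{theorem}
\begin{proof}
Fix a regular $k$-set. We claim that $\det\mtx M$ is a nonzero polynomial in the entries $\theta_t$. Substitute $\theta_t=\sum_{a=1}^D\gamma_a^t$ for indeterminates $\gamma_a$. Then
\[
\mtx M=(\gamma_a^{-u})_{u,a}\cdot\Big(\sum\nolimits_v\gamma_a^v\,\mtx\Psi_{v,i}\Big)_{a,i}.
\]
The first factor is invertible, by the Vandermonde determinant. Let $v_1<\dots<v_D$ be the positions of the open outputs. These rows of $\mtx\Psi$ form the identity matrix, so $\prod_a\gamma_a^{v_a}$ has coefficient $1$ in the determinant of the second factor. This proves the claim.

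If $\F$ is infinite, choose $\mtx Q$ so that none of these finitely many polynomials vanishes. If $\F$ is finite, choose the $\theta_t$ independently and uniformly. By the Schwartz--Zippel lemma, each polynomial vanishes with probability at most $D/|\F|\le n^{2/3}/|\F|$. In either case, Lemma~\ref{lem:regular} gives a fixed $\mtx Q$ for which at most a fraction $\varepsilon$ of the $k$-subsets of $[n']$ are not good.

A uniform $k$-subset of a uniform $n$-subset of $[n']$ is uniform in $[n']$. So the same bound holds for the $k$-subsets of some $n$-set $I$.

Now let $S$ be good, and prescribe arbitrary values on $S$. Let $\vct z'\in V$ have these values and zero open outputs. Every word of $V$ with these values is $\vct z'+\vct w$, where $\vct w\in W$ is determined by its vector $\vct v$ of open outputs. This word lies in $C'$ exactly when
\begin{equation}\label{eq:top}
\vct v=-\mtx M^{-1}\mtx Q\,\Gamma\vct z'.
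\end{equation}
Hence $\vct z\mapsto\vct z_S$ is a bijection from $C'$ onto $\F^S$. Since $\varepsilon<1$, the set $I$ contains a good set. So $\CL$ has dimension $k$.
\end{proof}

\begin{corollary}\label{cor:comp}
(a) Assign the coded blocks of $\CL$ to the workers by a uniformly random bijection that is independent of the completion times. For any joint distribution of these times,
\[
\Pr[\Tc(\CL)=T_{k:n}]\ge1-\varepsilon.
\]
(b) For given group sizes $\vct n$, there is one fixed assignment for which this probability is at least $1-(n+1)^L\varepsilon$ on the $(\vct n,\vct\mu)$ group system for every $\vct\mu$.
\end{corollary}
\begin{proof}
Given the completion times, the first $k$ workers hold a uniform $k$-subset of $I$. This proves (a).

For (b), condition on the numbers $\vct\kappa=(\kappa_1,\dots,\kappa_L)$ of workers from each group among the first $k$. These workers then form independent uniform subsets of the groups. So the conditional probability that their coordinates are not good depends on the assignment and on $\vct\kappa$, but not on $\vct\mu$. Its average over assignments is at most $\varepsilon$. There are at most $(n+1)^L$ vectors $\vct\kappa$, so for some assignment the sum of these probabilities is at most $(n+1)^L\varepsilon$.
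\end{proof}

Part (a) permits dependent times, so it covers slowdowns of entire racks. It also covers machines that process several blocks in turn, if each block is counted as a worker.

\section{Decoding Time Analysis}
The proof of Theorem~\ref{thm:comp} suggests a decoder. It computes $\vct z'$, evaluates \eqref{eq:top}, and runs the sequential decoder again. However, a dense multiplication by $\mtx M^{-1}$ costs $D^2$, which is only bounded by $n^{1+o(1)}$. Forming $\mtx M$ column by column would take $D$ decodings. The next lemma removes both obstacles.

Let $\mtx J$ denote the square shift matrix of any size. Thus $(\mtx J\vct v)_u=v_{u+1}$, and the last entry of $\mtx J\vct v$ is $0$.

\begin{lemma}\label{lem:disp}
For every regular $k$-set, $\rank(\mtx M\mtx J-\mtx J\mtx M)\le3c+2$. Moreover, $\mtx M$ can be computed in $nb^{\mathcal{O}(1)}$ steps.
\end{lemma}
\begin{proof}
Let $X$ multiply all coordinates of the $i$th local cell by $\alpha_i$, for each $i\in[N]$. This map preserves the subspace of every local cell and the condition $\vct z_S=0$. It also shifts the power sums:
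\[
\sigma_t(\vct y_j(X\vct z))=\sigma_{t+1}(\vct y_j(\vct z)).
\]

Let $\vct w=\vct w^{j,t}$ with $t\ge1$. If $a_{j'}>0$, then output $(j',0)$ is open by \eqref{eq:window}. It differs from $(j,t)$, so $s_{j',0}(\vct w)=0$. Thus $X\vct w$ satisfies the constraints of all outer components, and $X\vct w\in W$. Reading off its open outputs gives
\begin{equation}\label{eq:rec}
X\vct w^{j,t}=\vct w^{j,t-1}+\sum_{j':f_{j'}\ge1}s_{j',f_{j'}}(\vct w^{j,t})\,\vct w^{j',f_{j'}-1}.
\end{equation}

The vectors $\Gamma X\vct w$ and $\mtx J\Gamma\vct w$ agree outside the $c$ positions $(j',Z-1)$. For $t\ge1$, column $(j,t)$ of $\mtx\Psi\mtx J-\mtx J\mtx\Psi$ is $\Gamma\vct w^{j,t-1}-\mtx J\Gamma\vct w^{j,t}$. By \eqref{eq:rec}, it lies in the span of the unit vectors at those $c$ positions and the at most $c$ vectors $\Gamma\vct w^{j',f_{j'}-1}$. At most $c$ columns have $t=0$. Hence $\rank(\mtx\Psi\mtx J-\mtx J\mtx\Psi)\le3c$.

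Since $\mtx Q$ is Toeplitz, $\mtx Q\mtx J-\mtx J\mtx Q$ vanishes outside its first column and last row. The rank bound follows from
\[
\mtx M\mtx J-\mtx J\mtx M=\mtx Q(\mtx\Psi\mtx J-\mtx J\mtx\Psi)+(\mtx Q\mtx J-\mtx J\mtx Q)\mtx\Psi.
\]

To compute $\mtx\Psi$, run the sequential decoder at most $c$ times to obtain the words $\vct w^{j,f_j-1}$ with all their wires. For each of these words, compute $s_{j',u}$ for $j'\in[c]$ and $u<2Z$ by fast polynomial arithmetic. Now apply $s_{j',u}$ to \eqref{eq:rec}. This gives the table of values for $\vct w^{j,t-1}$ from the table for $\vct w^{j,t}$ in $\mathcal{O}(c^2Z)$ steps, and it shortens the range of $u$ by one. Since $f_j<Z$, the range always contains $0\le u<Z$. All columns of $\mtx\Psi$ are thus found in $\mathcal{O}(c^3Z^2)$ further steps.

Finally, $\mtx Q\mtx\Psi$ takes $D$ Toeplitz products of size at most $cZ$. As $Z^2=\mathcal{O}(N\ln^2n)$ and $c,\ln n\le b$, the total is $nb^{\mathcal{O}(1)}$.
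\end{proof}

The following lemma collects known facts on displacement rank \cite{KKM,GKO}.

\begin{lemma}\label{lem:inverse}
Let $\mtx M$ be an invertible $D\times D$ matrix with $\rank(\mtx M\mtx J-\mtx J\mtx M)\le\rho$, where $\rho\ge1$ and $|\F|\ge2D$. Then $\mtx M^{-1}$ is a sum of $\rho+1$ products of two Hankel matrices. These can be computed from $\mtx M$ in $\mathcal{O}((\rho+\log^3D)D^2)$ steps.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inverse}.
\end{proof}

\begin{theorem}\label{thm:dec}
The code $\CL$ of Theorem~\ref{thm:comp} has a systematic encoder with $\mathcal{O}(n)$ block operations. From any good set of $k$ results, $\mtx A\vct x$ can be recovered with $\mathcal{O}(n)$ block operations in at most $\nu$ parallel rounds. Planning these operations takes at most $n\nu$ steps.
\end{theorem}
\begin{proof}
Run the sequential decoder on the received results with all open outputs set to zero. This gives $\vct z'$ and $\Gamma\vct z'$. Compute $\vct v$ from \eqref{eq:top}. By Lemmas~\ref{lem:disp} and~\ref{lem:inverse}, this takes $\mathcal{O}(c)$ Toeplitz or Hankel products of size at most $cZ$, which is $n^{1/2+o(1)}$ block operations. Run the sequential decoder again with open outputs $\vct v$. It returns the whole codeword. Each run takes $\mathcal{O}(n)$ block operations.

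In a run, the $c$ outer components act one after another, each in $(\log n)^{\mathcal{O}(1)}$ rounds. Before, between and after them, the local cells work in parallel, and each performs $\mathcal{O}(B^2b)$ operations. The evaluation of \eqref{eq:top} takes $c+(\log n)^{\mathcal{O}(1)}$ rounds. So there are $b^{\mathcal{O}(1)}\le\nu$ rounds in all. By Lemmas~\ref{lem:disp} and~\ref{lem:inverse}, planning takes $nb^{\mathcal{O}(1)}\le n\nu$ steps.

For encoding, fix one good set $S_0\subseteq I$, place the $k$ blocks of $\mtx A$ on it, and apply the decoder for $S_0$. Then $\mtx A\vct x$ is the restriction of the codeword of results to $S_0$.
\end{proof}

With $L$ processors, as allowed in \cite{group}, scheduling round by round executes the decoder in the time of $\mathcal{O}(n/L+\nu)$ block operations. We can now bound both parts of the total execution time.

\begin{corollary}\label{cor:exec}
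Let $\F$ be infinite and $k=\Theta(n)$. Use $\CL$ with a random assignment on an $(\vct n,\vct\mu)$ group system with fixed rates $\vct\mu$. Then
\begin{align*}
\mathbb E[\Tc(\CL)]&\le(1+n^{-\omega(1)})\,\mathbb E[T_{k:n}],\\
\mathbb E[\Td(\CL)]&=\mathcal{O}(m+n\nu),
\end{align*}
where the implied constant depends on the bound on $n/k$. In particular $\mathbb E[\Td]=\mathcal{O}(m)$ when $m/k\ge\nu$.
\end{corollary}
\begin{proof}
The planner detects whether the first $k$ coordinates are good, by checking (R1)--(R3) and attempting the factorization in Appendix~\ref{app:inverse}. If they are not, the master waits until the codeword is determined and uses Gaussian elimination, in $\mathcal{O}(n^3+km)$ steps. Given any completion times, this happens with probability at most $n^{-\ln n}$.

The second bound now follows from Theorem~\ref{thm:dec}. The first follows from $\mathbb E[T_{n:n}]\le n/(k\min_i\mu_i)$ and $\mathbb E[T_{k:n}]\ge1/(n\max_i\mu_i)$.
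\end{proof}

Table~\ref{tab:compare} compares these guarantees with earlier ones. The exponent $\beta>1$ is the one used in \cite{group} to model the cost of MDS decoding.

\begin{table}[t]
\renewcommand{\arraystretch}{1.25}
\centering
\caption{Results awaited and block operations under random stragglers, for $k=\Theta(n)$ and fixed $\epsilon>0$.}
\label{tab:compare}
\footnotesize
\begin{tabular}{|l||c|c|}
\hline
Code & Results & Block operations\\
\hline
Reed--Solomon \cite{LCH} & $k$, always & $\mathcal{O}(n\log n)$\\
Group, $\vct\mu$ known \cite{group} & $k+o(k)$ & $\mathcal{O}(Lk_{\max}^\beta)$\\
Tornado \cite{tornado} & $(1+\epsilon)k$ & $\mathcal{O}(n\log(1/\epsilon))$\\
Repeat-accumulate \cite{PSU} & $(1+\epsilon)k$ & $\mathcal{O}(n)$\\
Pruned polar \cite{Wang} & $k+n^{1/2+\epsilon}$ & $\mathcal{O}_\epsilon(n\log\log n)$\\
\hline
Theorems~\ref{thm:comp}, \ref{thm:dec} ($|\F|\ge n$) & $k$ & $\mathcal{O}(n)$\\
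Theorem~\ref{thm:general} (any $\F$) & $k+n^{1/2+o(1)}$ & $\mathcal{O}(n)$\\
\hline
\end{tabular}
\end{table}

\section{Decoding Time Analysis for General Fields}
Only the outer layer and the final checks needed a large field, and only the final checks needed superlinear planning. Both requirements disappear if the master waits for slightly more results.

\begin{theorem}\label{thm:general}
There is $\tau=n^{1/2+o(1)}$ with the following property. For all large $n$, every field $\F$ and every $1\le k\le n-\tau$, there is an $(n,k)$ linear code over $\F$ that is encoded with $\mathcal{O}(n)$ block operations. Except with probability $n^{-\ln n}$, a uniformly random set of $k+\tau$ results is decoded with $\mathcal{O}(n)$ block operations and $\mathcal{O}(n)$ planning steps.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

Consider the binary erasure channel with fixed erasure probability $p\in(0,1)$, and take $k=\lfloor(1-p)n-\sqrt n\ln n\rfloor-\tau$. Except with probability $\eta$, at least $k+\tau$ bits arrive, and the decoder may keep a random $k+\tau$ of them. We obtain linear-time encoding and decoding at a gap $n^{-1/2+o(1)}$ from capacity, with error probability $n^{-\omega(1)}$. No code with vanishing error probability has gap $o(n^{-1/2})$ \cite{PPV}, so this exponent is optimal.

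\section{Conclusion}
For random stragglers and fields with at least $n$ elements, a scalar code can stop at the $k$th result with high probability and decode with $\mathcal{O}(n)$ block operations. For $k=\Theta(n)$ and results of at least $\nu=n^{o(1)}$ entries, the computing time is then optimal and the decoding time is optimal up to a constant factor.

The construction is asymptotic. Our constants make it meaningful only for extremely large $n$, parts of the design use averaging arguments, and we make no claim about numerical stability over the reals. We do not know whether planning can be made linear at zero overhead, or whether a scalar code can have linear-size decoders for \emph{every} set of $k$ results.

\appendices
\section{Proof of Lemma~\ref{lem:compress}}\label{app:compress}
\emph{Expanders.} Let $\delta=10^{-6}$. We first show that for every even $v$ there is a $(v/2)\times v$ zero-one matrix with column weights at most $6$, row weights at most $12$, and the following property. For every set of $s\le\delta v$ columns, at least $2s$ rows contain exactly one $1$ in those columns.

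Give each column $6$ sockets and each row $12$, and match the sockets uniformly at random. Put a $1$ wherever a row and a column are joined. Expose the $6s$ edges of a fixed set of $s$ columns one at a time. Each edge meets a row that was already met with probability at most $72s/(6v-6s)\le24s/v$. If there are at most $2s$ such repeats, then at least $6s-4s=2s$ rows are met exactly once. The probability that some set fails is therefore at most
\[
\sum_{1\le s\le\delta v}\Big(\frac{ev}{s}\Big)^s2^{6s}\Big(\frac{24s}{v}\Big)^{2s}\le\sum_{s\ge1}(0.11)^s<1.
\]
Over any field, such a matrix at least doubles the weight of every vector of weight at most $\delta v$.

\emph{The cascade.} Put $p_0=\delta/2$, and let $h$ be the least integer with $2^h\ge p_0^{-2}\ln^2n$. Split $B=2^{2h+1}-2^h$ coordinates into stages $0,\dots,h$, where stage $l$ has $2^{2h-l}$ coordinates. Write $\vct z=(\vct z_0,\dots,\vct z_h)$ and define
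\[
\mtx H\vct z=(\vct z_l+\mtx K_l\vct z_{l-1})_{l=1}^h,
\]
where $\mtx K_l$ is a matrix as above. Then $\mtx H$ has $2^{2h}-2^h\le B/2$ independent rows. Its column weights are at most $7$ and its row weights are at most $13$.

Suppose that a set of \emph{marked} columns contains at most a fraction $\delta$ of every stage. We claim that these columns are independent. Otherwise some $\vct z\ne0$ supported on them has $\mtx H\vct z=0$. Then $\vct z_0\ne0$, and the weight of $\vct z_l=-\mtx K_l\vct z_{l-1}$ at least doubles at each stage. So $\vct z_h$ has weight at least $2^h$ and fills its stage, a contradiction.

Now mark columns independently with probability at most $p_0$. By Hoeffding's inequality, the marked columns are independent except with probability $(h+1)\exp(-2p_0^22^h)\le B\eta$.

Call two marked columns adjacent if they share a row, and call the connected components \emph{clusters}. Distinct clusters meet disjoint sets of rows. A column shares a row with at most $84$ others, so it lies in at most $(84e)^s$ connected sets of $s$ columns. Hence
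\begin{equation}\label{eq:cluster}
\mathbb E\sum_{\text{clusters }K}|K|^3\le B\sum_{s\ge1}s^3(84e\,p_0)^s=\mathcal{O}(B).
\end{equation}
The sum over clusters is always at most $B^3$, and the clusters are found in $\mathcal{O}(B)$ steps.

\emph{The first cell.} Take $V=\F^B$ and $\Gamma=\mtx H$, and mark the erased columns. Condition (L1) is trivial, and (L2) says that the marked columns are independent.

The decoder first computes the contribution of $\vct z_S$ to every row. An output is open exactly when its row, restricted to the marked columns, is not in the span of the earlier restricted rows. A row that meets no cluster is therefore closed, and its value is known. A cluster $K$ meets at most $7|K|$ rows. Gaussian elimination on these rows, taken in output order, costs $\mathcal{O}(|K|^3)$. It identifies the open rows, expresses each closed row through earlier open ones, and finally yields $\vct z_K$. The cost bounds follow from \eqref{eq:cluster}.

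For encoding, take $\vct z_0$ as the free inputs and compute $\vct z_1,\dots,\vct z_h$ in turn from the prescribed outputs.

\emph{The second cell.} Take $V=\{\mtx H^T\vct y\}$ and $\Gamma(\mtx H^T\vct y)=\vct y$. This is well defined because the rows of $\mtx H$ are independent. Mark the \emph{unerased} columns. Now (L2) is trivial, and (L1) says that the marked columns are independent.

Each unerased input gives one linear equation in $\vct y$. A cluster $K$ gives $|K|$ equations in at most $7|K|$ coordinates, and these coordinates occur in no other cluster. In $\mathcal{O}(|K|^3)$ steps, reduce the equations so that their last nonzero coefficients lie in distinct positions. These positions are the closed outputs, and each is a function of $\vct z_K$ and earlier coordinates. All other outputs are open. At the end the decoder computes $\vct z=\mtx H^T\vct y$ in $\mathcal{O}(B)$ steps. The cost bounds again follow from \eqref{eq:cluster}. The same product encodes the cell, with no free inputs. \hfill$\square$

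\section{Proof of Lemma~\ref{lem:inverse}}\label{app:inverse}
Let $\mtx P=\mtx M^{-1}$. Then $\mtx P\mtx J-\mtx J\mtx P=\mtx P(\mtx J\mtx M-\mtx M\mtx J)\mtx P$, and $\mtx I-\mtx J\mtx J^T$ has rank one. Therefore
\begin{align*}
\mtx P-\mtx J\mtx P\mtx J^T&=(\mtx P\mtx J-\mtx J\mtx P)\mtx J^T+\mtx P(\mtx I-\mtx J\mtx J^T)\\
&=\sum\nolimits_{a=1}^{\rho+1}\vct u_a\vct v_a^T
\end{align*}
for some vectors $\vct u_a,\vct v_a$. Since $\mtx J^D=0$, telescoping gives
\[
\mtx P=\sum_{a=1}^{\rho+1}[\vct u_a,\mtx J\vct u_a,\dots,\mtx J^{D-1}\vct u_a]\,[\vct v_a,\dots,\mtx J^{D-1}\vct v_a]^T.
\]
Both factors in each term are Hankel matrices.

To find the vectors, factor $\mtx J\mtx M-\mtx M\mtx J$ by Gaussian elimination in $\mathcal{O}(\rho D^2)$ steps. It remains to solve at most $2\rho+1$ systems with matrix $\mtx M$ or $\mtx M^T$.

Choose $2D$ distinct elements $\xi_i,\zeta_i$. Put $\mtx W_\xi=(\xi_i^{D-t})_{i,t\in[D]}$ and define $\mtx W_\zeta$ likewise. The matrix $\mtx W_\xi\mtx J-\diag(\xi)\mtx W_\xi$ vanishes outside its first column. So $\mtx M'=\mtx W_\xi\mtx M\mtx W_\zeta^{-1}$ satisfies
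\[
\rank\big(\diag(\xi)\mtx M'-\mtx M'\diag(\zeta)\big)\le\rho+2.
\]
Fast polynomial arithmetic gives $\mtx M'$ in $\mathcal{O}(D^2\log^3D)$ steps, and the displayed difference is factored in $\mathcal{O}(\rho D^2)$ steps.

From such a factorization, the algorithm of Gohberg, Kailath and Olshevsky \cite{GKO} computes an LU decomposition of $\mtx M'$ with row pivoting in $\mathcal{O}(\rho D^2)$ operations. It needs only field operations and a nonzero pivot at each step, and a missing pivot shows that $\mtx M$ is singular. Each system is then solved in $\mathcal{O}(D^2)$ steps. \hfill$\square$

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\emph{Dense components.} Put $B_1=\lceil e^{\sqrt{\ln n}}\rceil$, $\Delta_1=\lceil\sqrt{B_1}\ln n\rceil$ and $Z_1=4\Delta_1+1$. For an erasure probability $q$, let $a=\max\{0,\lfloor B_1q\rfloor-2\Delta_1\}$. Choose a uniformly random zero-one matrix with $a+Z_1$ rows and $B_1$ columns. Its first $a$ rows define the subspace of a cell as their kernel, and its other rows are the outputs.

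Except with probability $2\eta$, the number $e$ of erased inputs satisfies $|e-B_1q|\le\Delta_1$. Then $a+Z_1\ge e+\Delta_1$, and either $a=0$ or $e\ge a+\Delta_1$. Over any field, a subspace of dimension $r$ contains at most $2^r$ zero-one vectors. Hence, except with probability $2\cdot2^{-\Delta_1}\le2\eta$, the erased columns are independent and the first $a$ rows are independent on these columns. These two facts give (L2) and (L1).

By averaging, some fixed matrix gives a cell that is lossless except with probability $4\eta$. Delete the outputs that are linear combinations of earlier ones on the subspace of the cell. This does not affect (L1) or (L2), and it makes the output map surjective. By Gaussian elimination, the cell has cost $\mathcal{O}(B_1^3)$ and is encodable in $\mathcal{O}(B_1^2)$ steps.

\emph{The code.} Use Lemma~\ref{lem:local} with $R=\lceil\log_{4/3}(B_1^2\ln n)\rceil$, so that $b=\exp(\mathcal{O}(\sqrt{\ln n}\ln\ln n))$. Let $u\le\sqrt{\ln n}$ be the largest integer with $bB_1^u\le n$. Add $u$ layers of dense components, each designed for the erasure probability of its inputs. Finally add a layer of identity cells of length $\lceil n/(bB_1^u)\rceil$.

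The resulting cell $(V,\Gamma)$ has length $n'\in[n,2n]$. Since $Z_1\le9\sqrt{B_1}\ln n$ and $B_1^u>n/(bB_1)$, its number of outputs is at most
\[
n'(Z_1/B_1)^u\le\tau:=\big\lceil2(9\ln n)^u\sqrt{nbB_1}\,\big\rceil=n^{1/2+o(1)}.
\]
Neither $n'$ nor $\tau$ depends on the design probability $p$, so we may take $p=1-(k+\tau)/n'$.

Each dense layer has at most $(3/4)^Rn'$ input wires and costs $\mathcal{O}(B_1^2)$ per wire. The dense layers therefore cost $\mathcal{O}(n)$ in total. As in Lemma~\ref{lem:regular}, for all but a fraction $n^{-\ln n}$ of the $(k+\tau)$-subsets of $[n']$, every component is lossless and the total cost is $\mathcal{O}(n)$. In particular (L1) gives $\dim V\ge k+\tau$, so $\ker\Gamma$ has dimension at least $k$.

\emph{Encoding and decoding.} Set the final outputs to zero and go through the layers backwards. At each component, compute its inputs from its outputs and its free inputs. This parametrizes $\ker\Gamma$ bijectively by the free inputs of all components, with $\mathcal{O}(n)$ operations. Place the message on $k$ of the free inputs and set the others to zero.

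To decode, run the sequential decoder and supply zero for every open output. It recovers every wire, and hence the message, in $\mathcal{O}(n)$ steps. Finally, restrict the code to $n$ coordinates by the averaging argument in the proof of Theorem~\ref{thm:comp}. \hfill$\square$

\end{document}
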